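# A MULTIPLICATIVE PENALTY FUNCTION METHOD WITH AN ITERATION BOUND INDEPENDENT OF THE NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Imai showed that minimizers of Iri's multiplicative penalty function yield dual solutions and lower bounds for a linear programming problem with unknown optimum value. His estimates depend on the number $m$ of constraints. We give each constraint an adjustable exponent and replace $m$ by $O(n)$, where $n$ is the number of variables. Given an interior point of a bounded feasible region, a deterministic algorithm attains relative accuracy $\varepsilon$ in $O(\sqrt n\log(2n\Gamma/\varepsilon))$ iterations, where $\Gamma$ measures the asymmetry of the region about that point. This removes the factor $\log m$ from the best bound known for the Lee–Sidford barrier. An iteration takes $O(mn^2)$ real arithmetic operations; we do not improve the best total running times. After a starting phase, every iterate is an exact minimizer of a penalty function and carries a dual feasible solution, and exact optimum solutions are eventually found without nondegeneracy assumptions. We also show that, for large $m/n$, every barrier in a class containing the volumetric and Lee–Sidford barriers has worst-case parameter at least $n\log^2(m/n)$, up to $\log\log$ factors. Finally, Imai's conjecture on estimating the optimum value is confirmed.

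## Introduction

Consider a linear programming problem with $n$ variables and $m$ inequality constraints. Iri and Imai [7] solve it by applying Newton's method to the multiplicative penalty function, which is $(c^Tx-c_0)^{m+1}$ divided by the product of the slacks. Imai [5] treated the case where $c_0$ is only a lower bound of the optimum value $\hat c_0$. By his Theorems 2.1 and 2.2, the minimizer $x$ yields a dual feasible solution of value $c_0+(c^Tx-c_0)/(m+1)$, and both solutions converge to optimum solutions as $c_0\uparrow\hat c_0$. He also gave two ellipsoids centred at $x$, with similarity ratio $\sqrt{2m(m-1)}$, one inside the feasible region and the other containing all optimum solutions.

Iteration bounds came later. Iri [6] proved a polynomial bound for the method of [7]. Sturm and Zhang [17] obtained $O(mL)$ for input length $L$, and $O(\sqrt mL)$ for a modification, matching Renegar [13]. Further progress came from changing the barrier. The universal barrier of Nesterov and Nemirovskii [12] has parameter $O(n)$, but its evaluation requires computing volumes. Lee and Sidford [10] constructed a barrier that is computable in deterministic polynomial time and has parameter $O(n\log^5m)$. Song and Zhang [15] recently lowered this to $O(n\log^2m)$. In the following table, the logarithmic factor for accuracy and initialization is omitted, and work is counted with ordinary matrix multiplication.

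| Method | Iterations | Work per iteration |
|---|---|---|
| Logarithmic or multiplicative barrier [13, 17] | $O(\sqrt m)$ | $O(mn^2)$ |
| Hybrid volumetric barrier [2, 20] | $O((mn)^{1/4})$ | $O(mn^2)$ |
| Universal barrier [12] | $O(\sqrt n)$ | volume computations |
| Lee–Sidford barrier [10, 15] | $O(\sqrt n\log m)$ | $O(mn^2)$ times logarithmic factors |
| This paper | $O(\sqrt n)$ | $O(mn^2)$ |

The last line is our main result, Theorem 4.1. It assumes a given interior point and a bounded feasible region; a bounded set of optimum solutions, as in [5], suffices after one constraint is added. To our knowledge, no earlier deterministic path-following method with polynomial-time iterations attains the bound of the universal barrier without logarithmic losses. Imai's dual solution, lower bound and ellipsoids are available at every iterate after a starting phase, with $O(n)$ in place of $m$. Instead of convergence to optimum solutions, we prove that they are found exactly (Theorem 5.2).

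The gain is in the number of iterations. Each iteration contains a loop of $O(n)$ successive matrix–vector products. This costs the same order as forming the Hessian in [5], but it lacks the small parallel depth of an iteration in [10]. Methods such as [3] have a much smaller total running time.

Changing the weights of the constraints along the path is the idea of Lee and Sidford [10], whose weights track Lewis weights. Strengthening a constraint that comes too close to the current ellipsoid is familiar from Vaidya's cutting plane method [19], and projections within path-following steps occur in [18]. The new ingredient here is the invariant: the ellipsoid of the Hessian stays close, in the Frobenius norm, to *some* inscribed ellipsoid. We show that this invariant is restored by a least-distance problem whose analysis does not involve $m$.

Our exponents depend on the history of the computation. Section 6 shows that a natural class of barriers, whose weights depend only on the current point, cannot have parameter $O(n)$. In particular, the bound of [15] is optimal up to $\log\log$ factors when $m\ge n^2$.

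Finally, we confirm the conjecture stated after Theorem 7.2 of [5]. This part needs only standard facts.

## 1. The Multiplicative Penalty Function with Exponents

We consider the problem and its dual,

$$\text{minimize } c^Tx\quad\text{s.t.}\quad s_i(x)\equiv a_i^Tx-b_i\ge0\quad(i=1,\dots,m),\tag{P}$$

$$\text{maximize } b^Ty\quad\text{s.t.}\quad A^Ty=c,\quad y\ge0,\tag{D}$$

where $x\in\mathbf R^n$ and $A$ has rows $a_i^T$. Let $X$ be the feasible region of (P) and $\hat c_0$ its optimum value. We assume:

(i) A point $x^{(0)}$ with $s_i(x^{(0)})>0$ for all $i$ is given.

(ii) $X$ is bounded.

(iii) $c$ and all $a_i$ are nonzero.

If only the set of optimum solutions is nonempty and bounded, append a constraint $c^Tx\le U$ with $U>c^Tx^{(0)}$. This makes $X$ bounded and preserves the optimum solutions. A dual feasible solution $(y,y_{m+1})$ of the enlarged problem gives the feasible solution $y/(1+y_{m+1})$ of (D), whose value is no smaller.

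Define

$$V=\max_{x\in X}c^Tx-\hat c_0,\qquad \Gamma=\max_i\max_{x\in X}\frac{s_i(x)}{s_i(x^{(0)})}.$$

The number $\Gamma-1$ is the least $t$ with $x^{(0)}-X\subseteq t(X-x^{(0)})$, so it does not depend on how $X$ is described. The algorithm needs none of $\hat c_0$, $V$ and $\Gamma$. We count exact operations on real numbers, including square roots.

For exponents $w\in\mathbf R^m$ with $w\ge0$, put $\nu=\sum_iw_i$ and

$$F_w(x,c_0)=(c^Tx-c_0)^{\nu+1}\Big/\prod_{i=1}^m s_i(x)^{w_i}\qquad(x\in\operatorname{Int}X,\ c_0<\hat c_0).$$

Iri's function is the case $w=(1,\dots,1)$. Write

$$\bar a_i=\frac{a_i}{s_i(x)},\qquad \gamma=\gamma(x,w)=\sum_iw_i\bar a_i,\qquad H=H(x,w)=\sum_iw_i\bar a_i\bar a_i^T.$$

We call $(x,w)$ a *pair* if $x\in\operatorname{Int}X$, $w\ge0$ and $H$ is positive definite. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|$. We put $|h|_H=(h^THh)^{1/2}$ and $|q|_H^*=(q^TH^{-1}q)^{1/2}$.

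The *defect* of a pair is

$$\rho(x,w)=\min\{\|I-H^{1/2}\Sigma H^{1/2}\| \mid \Sigma=\Sigma^T,\ \ a_i^T\Sigma a_i\le s_i(x)^2\ \ (i=1,\dots,m)\}.\tag{1.1}$$

For positive definite $\Sigma$, the conditions say that the ellipsoid $\{x+\Sigma^{1/2}z\mid |z|\le1\}$ lies in $X$. The norm in (1.1) depends only on the eigenvalues of $\Sigma H$, so the defect is invariant under linear changes of variables. Iri's exponents have defect zero, as $\Sigma=H^{-1}$ shows.

**Lemma 1.1.** Let $(x,w)$ have defect at most $\rho<1$, and put $\sigma=1/(1-\rho)$.

(a) $|\bar a_i|_H^*\le\sqrt\sigma$ for all $i$. Hence $x+h\in X$ whenever $|h|_H\le1/\sqrt\sigma$, and $n\le\sigma\nu$.

(b) $|\gamma|_H^*\le\sqrt\nu$.

(c) For $0<\theta<1$, the pair $(x,(1-\theta)w)$ has defect at most $\rho+\theta\sqrt n$.

Proof: Let $\Sigma$ attain (1.1), and put $R=I-H^{1/2}\Sigma H^{1/2}$ and $v_i=H^{-1/2}\bar a_i$. Then

$$|v_i|^2\le1+v_i^TRv_i\qquad(i=1,\dots,m).\tag{1.2}$$

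Thus $|v_i|^2\le\sigma$. Together with $\sum_iw_i|v_i|^2=n$, this gives (a). The Cauchy–Schwarz inequality gives $\gamma^Th\le\sqrt\nu\,|h|_H$, which is (b). For (c), keep the same $\Sigma$; then $R$ is replaced by $\theta I+(1-\theta)R$. □

## 2. Minimizers and Dual Solutions

Theorem 2.1 of [5] extends to arbitrary exponents by essentially the same calculation.

**Theorem 2.1.** Suppose that a pair satisfies

$$\gamma(x,w)=c/\mu\tag{2.1}$$

for some $\mu>0$. Put

$$c_0=c^Tx-(\nu+1)\mu,\qquad y_i=\mu w_i/s_i(x).\tag{2.2}$$

Then $y$ is feasible to (D), $x$ is the unique minimizer of $F_w(\cdot,c_0)$, and

$$c_0<b^Ty=c_0+\frac{c^Tx-c_0}{\nu+1}\le\hat c_0,\qquad c^Tx-\hat c_0\le\nu\mu\le\nu(\hat c_0-c_0).\tag{2.3}$$

Proof: Equation (2.1) says that $A^Ty=c$. Also $c^Tx-b^Ty=\sum_iy_is_i(x)=\nu\mu$, so $b^Ty=c_0+\mu$. Weak duality gives (2.3).

For $x'\in\operatorname{Int}X$, put $t_i=s_i(x')/s_i(x)$. By (2.1) and the weighted inequality of arithmetic and geometric means,

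$$\frac{c^Tx'-c_0}{c^Tx-c_0}=\frac{1+\sum_iw_it_i}{\nu+1}\ge\prod_it_i^{w_i/(\nu+1)}.$$

Thus $F_w(x',c_0)\ge F_w(x,c_0)$. Equality requires $t_i=1$ whenever $w_i>0$, which forces $x'=x$ because $H$ is positive definite. □

One can make $\nu$ small simply by scaling $w$, but the ellipsoid $|h|_H\le1$ then extends far outside $X$. We need a small $\nu$ together with a small defect. By Lemma 1.1(a), $\nu=O(n)$ is the best order possible under this requirement.

## 3. Updating the Point and the Exponents

Fix the constants

$$\delta=\frac1{25},\qquad \eta=\frac{\delta}{20\sqrt n},\qquad \theta=\frac{\delta}{500\sqrt n}.$$

Given a pair $(x,w)$ and a vector $\gamma^+$ near $\gamma$, we construct a pair $(x^+,w^+)$ of small defect with $\gamma(x^+,w^+)=\gamma^+$. Put

$$v_i=H^{-1/2}\bar a_i,\qquad p=H^{-1/2}(\gamma-\gamma^+),$$

$$r_i=|v_i|^2-1-2v_i^Tp,\qquad K_{ij}=2v_i^Tv_j+(v_i^Tv_j)^2.$$

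Increasing an exponent moves the minimizer and flattens the ellipsoid. The two terms of $K_{ij}$ describe these effects on another constraint.

**Procedure Move$(\gamma^+)$.**

1° Set $\lambda:=0\in\mathbf R^m$.

2° While some $i$ satisfies $d_i\equiv r_i-(K\lambda)_i>\eta|v_i|^2$, choose such an $i$, set $\lambda_i:=\lambda_i+d_i/K_{ii}$, and then multiply $\lambda$ by $r^T\lambda/\lambda^TK\lambda$.

3° Set

$$x^+=x+H^{-1}\Big(\gamma-\gamma^++\sum_i\lambda_i\bar a_i\Big),\qquad u_i=\bar a_i^T(x^+-x),$$

$$w_i^+=(1+u_i)\big(w_i(1-u_i)+\lambda_i\big).$$

Step 2° is coordinate ascent on the dual of a least-distance problem, as in Hildreth [4], with a rescaling after each step. Step 3° is a Newton step for the exponents $w+\lambda$, taken with the old matrix $H$.

For the analysis, write

$$g=\sum_i\lambda_iv_i,\qquad \Lambda=\sum_i\lambda_iv_iv_i^T,\qquad h=p+g.$$

Then

$$\lambda^TK\lambda=2|g|^2+\|\Lambda\|^2,\qquad d_i=|v_i|^2-1-2v_i^Th-v_i^T\Lambda v_i.\tag{3.1}$$

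Both lemmas below assume

$$\rho(x,w)\le1.01\,\delta,\qquad |\gamma-\gamma^+|_H^*\le\delta/10.\tag{3.2}$$

In particular, $|v_i|\le1.021$ by Lemma 1.1(a).

**Lemma 3.1.** Under (3.2), whenever the test in 2° is made, we have $\lambda\ge0$ and

$$|h|\le0.411\,\delta,\qquad \|\Lambda\|\le1.02\,\delta,\qquad |v_i^Th|\le0.017\quad(i=1,\dots,m).\tag{3.3}$$

Only indices with $|v_i|^2\ge0.96$ are chosen, and the loop ends within $1500n$ steps.

Proof: Let $D(\lambda)=r^T\lambda-\frac12\lambda^TK\lambda$, which is initially zero. The first assignment in 2° increases $D$ by $d_i^2/(2K_{ii})>0$, so $r^T\lambda>0$ afterwards. Also $\lambda^TK\lambda\ge\|\Lambda\|^2>0$. The second assignment therefore has a positive multiplier, and it maximizes $D$ on the ray through $\lambda$. Hence $\lambda\ge0$ and $\lambda^TK\lambda=r^T\lambda$ at every test.

Take $R$ as in (1.2). Since $\lambda\ge0$,

$$r^T\lambda\le\operatorname{tr}(R\Lambda)-2p^Tg.\tag{3.4}$$

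Using (3.1) and completing squares, we obtain

$$2\,|g+p/2|^2+\|\Lambda-R/2\|^2\le\frac{|p|^2}2+\frac{\|R\|^2}4\le(0.51\,\delta)^2.$$

Thus $|h|\le(0.05+0.51/\sqrt2)\delta$ and $\|\Lambda\|\le(0.505+0.51)\delta$. These bounds imply (3.3).

A chosen index has $d_i>0$, so $|v_i|^2>1+2v_i^Th\ge0.96$ by (3.1). Its step increases $D$ by at least

$$\frac{\eta^2|v_i|^4}{2(2|v_i|^2+|v_i|^4)}\ge\frac{\eta^2}7=\frac{\delta^2}{2800\,n}.$$

On the other hand, (3.1) and (3.4) give $D\le\frac12\|R\|^2+|p|^2\le0.53\,\delta^2$. This bounds the number of steps. □

**Lemma 3.2.** Under (3.2), the procedure takes $O(mn^2)$ operations and returns a pair with

$$\gamma(x^+,w^+)=\gamma^+,\qquad \sum_iw_i^+\le\nu+1.1\,\delta\sqrt n,\qquad \rho(x^+,w^+)\le\delta.$$

Proof: The matrix $H^{-1}$ and all $|v_i|^2$ and $r_i$ are computed in $O(mn^2)$ operations. To maintain $K\lambda$, a step of the loop needs one column of $K$. This costs $O(mn)$, since $v_i^Tv_j=\bar a_j^TH^{-1}\bar a_i$. Lemma 3.1 now gives the operation count.

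For the other claims, change variables so that $H=I$. Then $\bar a_i=v_i$, $x^+=x+h$ and $u_i=v_i^Th$. We have $s_i(x^+)=(1+u_i)s_i(x)$ and $|u_i|\le0.017$. So $x^+$ is interior, $w^+\ge0$, and $w_i^+>0$ whenever $w_i>0$. Thus $(x^+,w^+)$ is a pair, and

$$\gamma(x^+,w^+)=\sum_i\big(w_i(1-u_i)+\lambda_i\big)v_i=\gamma-h+g=\gamma^+.$$

Next, $w_i^+\le w_i+1.017\lambda_i$, and

$$0.96\sum_i\lambda_i\le\operatorname{tr}\Lambda\le\sqrt n\,\|\Lambda\|\le1.02\,\delta\sqrt n.$$

This proves the bound on $\sum_iw_i^+$.

It remains to bound the defect. Put $\Sigma=(1-\eta)I-\Lambda$, whose eigenvalues lie in $[0,1]$. When the loop ends, (3.1) gives

$$v_i^T\Sigma v_i\le1+2u_i\le(1+u_i)^2.$$

So $\Sigma$ is admissible in (1.1) at $x^+$. With $\omega_i=2w_i+\lambda_i$ and $t_i=u_i/(1+u_i)$, the new matrix is

$$H^+=\sum_i\frac{w_i(1-u_i)+\lambda_i}{1+u_i}\,v_iv_i^T=I+\Lambda-E,\qquad E=\sum_i\omega_it_iv_iv_i^T.$$

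The eigenvalues of $\sum_i\omega_iv_iv_i^T=2I+\Lambda$ are at most $2.041$. Using $t_it_j\le(t_i^2+t_j^2)/2$, we find

$$\begin{aligned}
\|E\|^2&=\sum_{i,j}\omega_i\omega_jt_it_j(v_i^Tv_j)^2\le\sum_i\omega_it_i^2\,v_i^T(2I+\Lambda)v_i\\
&\le\frac{2.041\cdot1.021^2}{0.983^2}\sum_i\omega_i(v_i^Th)^2\le\Big(\frac{2.041\cdot1.021}{0.983}\Big)^2|h|^2.
\end{aligned}$$

Hence $\|E\|\le0.88\,\delta$ by (3.3). The symmetric matrix $I-(H^+)^{1/2}\Sigma(H^+)^{1/2}$ is similar to

$$M=I-\Sigma H^+=\Lambda^2+\eta(I+\Lambda)+\Sigma E,$$

so its squared norm is $\operatorname{tr}M^2\le\|M\|^2$. Finally,

$$\|M\|\le\|\Lambda\|^2+1.041\,\eta\sqrt n+\|E\|\le(0.05+0.06+0.88)\,\delta<\delta.\qquad\square$$

## 4. The Algorithm

The initial exponents are found by a variant of Khachiyan's rounding procedure [8], started from a greedy basis in the manner of [9].

**Lemma 4.1.** Exponents with $\nu=2n$ and $\rho(x^{(0)},w)=0$ can be found in $O(mn^2\log2n)$ operations.

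Proof: Apply Gram–Schmidt orthogonalization to the $\bar a_i$, always choosing a vector with the longest residual. Use the $n$ chosen residuals as a coordinate basis. All coordinates of all $\bar a_i$ then lie in $[-1,1]$, and the chosen vectors form a triangular matrix with unit diagonal. Give these vectors exponent $2$ and the others exponent $0$, so that $\det H=2^n$.

While $\bar a_i^TH^{-1}\bar a_i>1$ for some $i$, add $1$ to $w_i$ and multiply $w$ by $2n/(2n+1)$. This preserves $\nu=2n$ and multiplies $\det H$ by more than $2(1+1/(2n))^{-n}>1.2$. Since $\operatorname{tr}H\le2n^2$, we always have $\det H\le(2n)^n$. There are thus $O(n\log2n)$ steps, each costing $O(mn)$ by rank-one updating. At the end, $\Sigma=H^{-1}$ is admissible in (1.1). □

In the following algorithm, $\gamma$ and $H$ always refer to the current pair, and Move replaces the current pair by $(x^+,w^+)$. An *iteration* is one scaling of $w$ followed by one call of Move.

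1° Initialization: set $x:=x^{(0)}$ and find $w$ by Lemma 4.1.

2° Starting phase: repeat the following.

 2.1° Set $w:=(1-\theta)w$.

 2.2° If $|\gamma|_H^*>\delta/20$, call Move$(\gamma)$. Otherwise set $\mu:=20|c|_H^*/\delta$, call Move$(c/\mu)$, and go to 3°.

3° Main phase: repeat the following.

 3.1° Output $x$, together with $c_0$ and $y$ from (2.2).

 3.2° Set $w:=(1-\theta)w$ and $\mu:=\mu/\big((1-\theta)(1+2\theta)\big)$, and call Move$(c/\mu)$.

**Theorem 4.1.** Assume (i)–(iii). The initialization takes $O(mn^2\log2n)$ operations, and each iteration takes $O(mn^2)$. The starting phase has at most $\lceil\theta^{-1}\log(1000n\Gamma)\rceil$ iterations. After $k\ge0$ iterations of the main phase, (2.1) and all conclusions of Theorem 2.1 hold, with

$$\nu\le625n,\qquad \rho(x,w)\le\delta,\tag{4.1}$$

$$\mu\le500\,V(1+\theta/2)^{-k}.\tag{4.2}$$

In particular, for $0<\varepsilon<1$, the algorithm outputs feasible solutions $x,y$ and a lower bound $c_0$ with

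$$c_0<b^Ty\le\hat c_0\le c^Tx\le c_0+\varepsilon V$$

within $O(\sqrt n\log(2n\Gamma/\varepsilon))$ iterations. The implied constants are absolute.

Proof: We first show that each iteration preserves (4.1), which holds initially. By Lemma 1.1(c), the defect after scaling is at most $\delta+\theta\sqrt n\le1.01\,\delta$. In 2.2°, we have $|\gamma-\gamma^+|_H^*\le\delta/10$ by construction. In 3.2°, equation (2.1) holds before the scaling, by Lemma 3.2 for the preceding call. So after the scaling the target is $\gamma^+=(1+2\theta)\gamma$, and Lemma 1.1(b) gives

$$|\gamma-\gamma^+|_H^*\le2\theta\sqrt{625n}=\delta/10.$$

Thus Lemma 3.2 applies to every call. The new defect is at most $\delta$, and the new sum of exponents is at most

$$(1-\theta)625n+1.1\,\delta\sqrt n=625n-0.15\,\delta\sqrt n.$$

This proves (4.1), and also (2.1) at every output.

Lemma 1.1(a) shows that $x\pm h\in X$ for $|h|_H\le1/2$, at every pair that occurs. Hence, for any vector $q$,

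$$|q|_H^*\le\max_{z\in X}q^Tz-\min_{z\in X}q^Tz.\tag{4.3}$$

Let $w^{(0)}$ and $\gamma^{(0)}$ belong to the initial pair. Up to an additive constant, $\gamma^{(0)T}z$ equals $\sum_iw_i^{(0)}s_i(z)/s_i(x^{(0)})$, which lies in $[0,2n\Gamma]$ on $X$. At the $j$th test in 2.2°, we have $\gamma=(1-\theta)^j\gamma^{(0)}$, so $|\gamma|_H^*\le2n\Gamma(1-\theta)^j$ by (4.3). Since $\delta/20=1/500$, this bounds the starting phase.

By (4.3), the first value of $\mu$ is at most $500V$. Each later iteration divides it by $1+\theta-2\theta^2\ge1+\theta/2$, which proves (4.2). The last assertion follows from $c^Tx-c_0=(\nu+1)\mu$. □

We have not tried to optimize the constants.

## 5. Inactive Constraints and Exact Optimum Solutions

In this section, $(x,w)$ and $\mu$ belong to an output of the algorithm, and $\sigma=25/24$. The next theorem gives ellipsoids of the kind studied by Sonnevend [16] and Imai [5], with similarity ratio $O(n)$.

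**Theorem 5.1.** Let $\mathcal E=\{h\mid |h|_H^2\le1/\sigma\}$. Then

$$x+\mathcal E\subseteq X,\qquad \{z\in X\mid c^Tz\le c^Tx\}\subseteq x+\sigma\nu\,\mathcal E,$$

and $\sigma\nu\le652n$. In particular, a constraint with $s_i(x)>\sqrt\sigma\,\nu\,|a_i|_H^*$ is inactive at all optimum solutions.

Proof: The first inclusion is Lemma 1.1(a). Let $x+h\in X$ and $c^Th\le0$. Put $u_i=\bar a_i^Th$ and $U=\max\{1,\sqrt\sigma\,|h|_H\}$. Then $-1\le u_i\le U$, so $u_i^2\le U+(U-1)u_i$. Since $\sum_iw_iu_i=c^Th/\mu\le0$, summation gives $|h|_H^2\le\nu U$. Together with $\sigma\nu\ge n\ge1$, this yields $U\le\sigma\nu$, which proves the second inclusion. The last statement follows from $|a_i^Th|\le|a_i|_H^*|h|_H$. □

Following the idea of Ye's termination procedure [21], we may apply a test to each output. It costs $O(mn^2)$ operations.

Put $J=\{i\mid s_i(x)\le\sqrt\mu\}$. Choose a basis $B$, that is, $n$ linearly independent rows of $A$, with as many as possible from $J$. Define $x^*=x+h$ by

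$$a_i^Th=-s_i(x)\quad(i\in B\cap J),\qquad a_i^Th=0\quad(i\in B\setminus J).$$

Next solve, if possible,

$$H_Jd=q,\qquad\text{where}\quad H_J=\sum_{i\in J}w_i\bar a_i\bar a_i^T,\quad q=\sum_{i\notin J}w_i\bar a_i.$$

Put $y_i^*=y_i(1+\bar a_i^Td)$ for $i\in J$, and $y_i^*=0$ otherwise. The test succeeds if $x^*$ and $y^*$ are feasible and have equal objective values.

**Theorem 5.2.** Under (i)–(iii), the test succeeds after finitely many iterations, and gives optimum solutions of (P) and (D). Suppose further that the data are integers, and let $\Delta$ be the largest absolute value of a subdeterminant of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$. Then $O(\sqrt n\log(2n\Delta\Gamma))$ iterations suffice.

Proof: Let $\hat J$ be the set of constraints active at all optimum solutions. Choose $\kappa\ge1$ such that:

(a) for each $i\in\hat J$, some optimum solution of (D) has $y_i\ge1/\kappa$;

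(b) for each $i\notin\hat J$, some optimum solution of (P) has $s_i\ge1/\kappa$;

(c) $\max_i|a_i^Th|\le\kappa\max_{i\in B}|a_i^Th|$ for every basis $B$ and every $h$.

Such a $\kappa$ exists by strict complementarity [14]. Both sets of optimum solutions are bounded, by (i) and (ii), so vertices may be used in (a) and (b). For integer data, Cramer's rule then allows $\kappa=n\Delta$ and gives $V\le2\Delta$. By Theorem 4.1, it suffices to prove that the test succeeds when $\mu\le(2000n\kappa)^{-3}$.

By (a) and (2.3), $s_i(x)\le\kappa\nu\mu$ for $i\in\hat J$. Theorem 5.1 and Lemma 1.1(a) give $s_i(z)\le653n\,s_i(x)$ for every optimum solution $z$. So (b) gives $s_i(x)\ge1/(653n\kappa)$ for $i\notin\hat J$. It follows that $J=\hat J$, and that

$$\zeta\equiv\kappa\,\frac{\max_{i\in J}s_i(x)}{\min_{i\notin J}s_i(x)}\le\frac1{2500\,n}.$$

In particular, $\nu\zeta\le1/4$.

The equations $a_i^Th=-s_i(x)$ $(i\in J)$ are consistent, and the rows in $B\cap J$ span those in $J$. Hence $s_i(x^*)=0$ on $J$. For $i\notin J$, (c) gives $|a_i^Th|\le\zeta s_i(x)$. Thus $x^*$ is feasible.

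For an arbitrary vector $d$, put $U=\max_{i\in J}|\bar a_i^Td|$. Let $d'$ satisfy $a_i^Td'=a_i^Td$ on $J$ and $a_i^Td'=0$ on $B\setminus J$. By (c), $|\bar a_i^Td'|\le\zeta U$ outside $J$. Therefore

$$U^2\le\sigma|d'|_H^2\le\sigma\big(d^TH_Jd+\nu\zeta^2U^2\big),$$

which gives $U^2\le2d^TH_Jd$. The vector $q=c/\mu-\sum_{i\in J}w_i\bar a_i$ lies in the span of the rows in $J$, because optimum solutions of (D) vanish outside $J$. Hence $|q^Td|=|q^Td'|\le\nu\zeta U$.

These two inequalities show that $q$ is orthogonal to the kernel of $H_J$, so $H_Jd=q$ is solvable. They also show that any solution has $U\le2\nu\zeta\le1/2$. Thus $y^*\ge0$, and

$$A^Ty^*=\mu\Big(\sum_{i\in J}w_i\bar a_i+q\Big)=c.$$

Finally, $x^*$ and $y^*$ are complementary. □

## 6. Exponents Determined by the Point Alone

One may ask whether a better analysis of the known weighted barriers would also remove the factor $\log m$. We show that it cannot be removed from their self-concordance parameter.

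A *weighting rule* is a real function $\mathcal F(r_1,\dots,r_m)$ of nonzero vectors spanning $\mathbf R^n$, with two properties:

(W1) Its value is unchanged when any $r_i$ is replaced by $-r_i$.

(W2) The function $f(t)=\mathcal F(e^{t_1}r_1,\dots,e^{t_m}r_m)$ is $C^2$, convex, and nondecreasing in each $t_i$.

The rule assigns to a system of inequalities the function $\phi(x)=\mathcal F(\bar a_1,\dots,\bar a_m)$. Its gradient is $-\sum_iw_i\bar a_i$ with $w_i=\partial_if\ge0$.

The logarithmic barrier comes from $\sum_i\log|r_i|$. The volumetric barrier comes from $\frac12\log\det\sum_ir_ir_i^T$, which satisfies (W2) by the Cauchy–Binet formula. The Lee–Sidford barrier [10] comes from the smooth function

$$\tfrac12\max_{w\ge0}\Big\{\log\det\sum_iw_i^{\alpha}r_ir_i^T-\alpha\sum_iw_i\Big\}\qquad(0<\alpha<1).$$

It is a weighting rule, since convexity and monotonicity pass to maxima. Positive combinations of weighting rules are again weighting rules.

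We use the following facts about a self-concordant barrier $\phi$ with parameter $\vartheta$ [11, Sections 4.1 and 4.2]. For $z$ in the closure of its domain, $\nabla\phi(x)^T(z-x)\le\vartheta$. If $\Psi(\xi)$ is its restriction to a line and $r=|\xi|\sqrt{\Psi''(0)}$, then $\xi$ is in the domain when $r<1$. For all $\xi$ in the domain,

$$\Psi''(\xi)\ge\Psi''(0)/(1+r)^2,\tag{6.1}$$

$$\Psi(\xi)-\Psi(0)-\xi\Psi'(0)\ge r-\log(1+r),\tag{6.2}$$

$$\Psi(\xi)-\Psi(0)-\xi\Psi'(0)\le r^2\qquad\text{if } r\le1/2.\tag{6.3}$$

**Theorem 6.1.** There are absolute constants $N_0$ and $\beta>0$ with the following property. Let $N=\lfloor m/n\rfloor\ge N_0$. Suppose that a weighting rule gives a self-concordant barrier with parameter $\vartheta$ for every strictly feasible system of $m$ inequalities of rank $n$, bounded or not. Then

$$\vartheta\ge\beta\,n\,\frac{(\log N)^2}{(\log\log N)^4}.$$

Proof: Put $\ell=\log N$ and $C=20\log\ell$. We may assume that $\ell$ is large and $\vartheta\le n\ell^2$. Then $\Omega\equiv\max\{1,2C\vartheta/n\}\le\ell^3$.

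*Reduction to one variable.* Divide the indices into $n$ groups of size at least $N$, and take $a_i$ to be plus or minus the $j$th unit vector in group $j$. By (W1), there is a single function $f$ with $\phi(x)=f(-\log s(x))$ for all signs and all $b$.

Take positive signs and $b=0$. The inequality $-\nabla\phi(x)^Tx\le\vartheta$ gives $\frac{d}{d\tau}f(\tau\mathbf 1)\le\vartheta$, and so $f(C\mathbf 1)-f(-C\mathbf 1)\le2C\vartheta$. Raise the groups from $-C$ to $C$ one at a time. For some group, $f$ increases by at most $\Omega$. Fix the other coordinates at the values they have at that stage, regard $f$ as a function of this group only, and normalize $f(0)=0$.

Now $f$ varies by at most $\Omega$ on the cube $|t_i|\le C$. On the smaller cube $Q$ given by $|t_i|\le C-1$, convexity yields

$$\sum_i\partial_if(t)\le f(t+\mathbf 1)-f(t)\le\Omega.\tag{6.4}$$

Define a seminorm by $|u|_t^2=\sum_i\partial_if(t)u_i^2+u^T\nabla^2f(t)u$. For any $s_i>0$ and signs $\epsilon_i$, the function

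$$\Psi(\xi)=f\big((-\log(s_i+\epsilon_i\xi))_i\big)$$

is the restriction of a barrier to a line, and $\Psi''(0)=|(\epsilon_i/s_i)_i|_t^2$ with $t=-\log s$. If $t\in Q$, then $\Psi$ varies by at most $\Omega$ for $|\xi|\le\frac12\min_is_i$. Add (6.2) at the two endpoints and use $r-\log(1+r)\ge r/2-1/4$. This gives

$$|(\epsilon_i/s_i)_i|_t\le5\Omega/\min_is_i.\tag{6.5}$$

*A family of barriers.* For a nonempty subset $S$ of the group and $z>0$, define $t^S(z)$ to be $-\log z$ on $S$ and $-\log(1+z)$ elsewhere. Then $\Phi_S(z)=f(t^S(z))$ is a nonincreasing barrier on $(0,\infty)$. Since $0$ is outside the domain, $\Phi_S''\ge z^{-2}$. Integrating (6.1) from $z$ to infinity gives

$$-\Phi_S'\ge\sqrt{\Phi_S''}\ge1/z.\tag{6.6}$$

By monotonicity, convexity and (6.4), $\Phi_S(1/\Omega)\ge f(-\mathbf 1/\Omega)\ge-1$.

From now on let $z=e^{-\tau}$ with $\tau\in\mathcal I=[C/2,C-1]$. Then $z\le\ell^{-10}$ and $t^S(z)\in Q$. Integrating (6.6) from $z$ to $1/\Omega$ shows that $\Phi_S(z)>0$. Also $\Phi_S(z)\le\Omega$.

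Put $W=-z\Phi_S'$, so that $1\le W\le\Omega$ by (6.4) and (6.6). Convexity gives

$$\Phi_S\le\nabla f(t^S)^Tt^S\le C\sum_{i\in S}\partial_if(t^S)\le CW.$$

The positive function $\chi=z\Phi_S''/|\Phi_S'|$ is the derivative of $\tau+\log W$ with respect to $\tau$. Its mean over $\mathcal I$ is at most $1+(\log\Omega)/|\mathcal I|\le2$. Hence $\chi\le8$ on at least three quarters of $\mathcal I$. There

$$\lambda\equiv\frac{|\Phi_S'|}{\sqrt{\Phi_S''}}=\sqrt{\frac W\chi}\ge\sqrt{\frac{\Phi_S}{8C}}.\tag{6.7}$$

Also $\lambda\ge1$ by (6.6).

*Passing to a subset.* Put $M=\lceil\ell^7\rceil$ and suppose $|S|\ge M$. Partition $S$ into parts $T_1,\dots,T_M$, each of size at least $\lfloor|S|/M\rfloor$. Give independent random signs to the parts and to the complement of $S$, and average the square of (6.5). This yields $\sum_k|\mathbf 1_{T_k}|_t^2\le25\Omega^2$ at $t=t^S(z)$. So for some part $T$, the mean of $|\mathbf 1_T|_t^2$ over $\mathcal I$ is at most $25/\ell$. On at least half of $\mathcal I$, we therefore have both (6.7) and $|\mathbf 1_T|_t\le1/4$.

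Fix such a point and reverse the signs on $T$. That is, let $\Psi(\xi)$ have slacks $z-\xi$ on $T$, $z+\xi$ on $S\setminus T$, and $1+z+\xi$ elsewhere. Then $\Psi(0)=\Phi_S(z)$. By (6.6) and $\sum_{i\in T}\partial_if\le|\mathbf 1_T|_t^2$,

$$\Psi'(0)\le\Phi_S'+\frac1{8z}\le-\frac78|\Phi_S'|,\qquad \sqrt{\Psi''(0)}\le\sqrt{\Phi_S''}+\frac1{2z}\le\frac32\sqrt{\Phi_S''}.$$

Take $\xi=1/(10\sqrt{\Phi_S''})\le z/10$. By (6.3),

$$\Psi(\xi)\le\Phi_S(z)-\tfrac7{80}\lambda+0.15^2.$$

Every coordinate of the argument of $f$ in $\Psi(\xi)$ is at least the corresponding coordinate of $t^T(z)-\xi\mathbf 1$. So monotonicity, convexity and (6.4) give

$$\Psi(\xi)\ge\Phi_T(z)-\xi\Omega\ge\Phi_T(z)-0.01.$$

Since $\lambda\ge1$, we conclude that $\Phi_S-\Phi_T\ge\lambda/20$. By (6.7),

$$\sqrt{\Phi_S}-\sqrt{\Phi_T}\ge\frac{\Phi_S-\Phi_T}{2\sqrt{\Phi_S}}\ge\frac1{120\sqrt C}.$$

On the rest of $\mathcal I$, we still have $\Phi_T\le\Phi_S$. Thus replacing $S$ by $T$ lowers the mean of $\sqrt{\Phi_S}$ over $\mathcal I$ by at least $1/(240\sqrt C)$.

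Starting from the whole group, we can do this $\lfloor\ell/\log M\rfloor$ times. The mean starts at no more than $\sqrt\Omega$ and stays positive. Hence

$$\sqrt\Omega\ge\frac{\lfloor\ell/\log M\rfloor}{240\sqrt C}.$$

For large $\ell$ the right side exceeds $1$, so $\Omega=2C\vartheta/n$. Since $C$ and $\log M$ are $O(\log\ell)$, the theorem follows. □

This is a lower bound on the parameter, not on the number of iterations of every algorithm using such a barrier. It says nothing about barriers that violate (W1) or (W2).

## 7. Estimating the Optimum Value under Degeneracy

Imai [5, Theorem 7.2] stated the limit in (7.1) below when at most one of (P) and (D) is degenerate, and conjectured it in general. It can also be derived from the known limiting behaviour of the central path [1]. We give a direct proof, which covers varying exponents as well. Here $X$ need not be bounded.

**Theorem 7.1.** Suppose that (P) has an optimum solution, and let $\hat J$ be the set of constraints active at all optimum solutions. There is a constant $\kappa'$, depending only on the data, such that every pair satisfying (2.1) has

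$$\Big|c^Tx-\hat c_0-\mu\sum_{i\in\hat J}w_i\Big|\le\kappa'(\nu\mu)^2.$$

In particular, under the assumptions of Section 1 of [5], the minimizer $\hat x(c_0)$ of Iri's function satisfies

$$\frac{c^T\hat x(c_0)-\hat c_0}{\hat c_0-c_0}=\frac l{m+1-l}+O(\hat c_0-c_0)\qquad(c_0\uparrow\hat c_0),\tag{7.1}$$

where $l=|\hat J|$, whether or not the problems are degenerate.

Proof: Every optimum solution $y^*$ of (D) vanishes outside $\hat J$, so

$$\sum_{i\in\hat J}y_i^*s_i(x)=c^Tx-\hat c_0\le\nu\mu.$$

A fixed strictly complementary $y^*$ shows that $s_i(x)=O(\nu\mu)$ on $\hat J$. The solution $y$ in (2.2) is feasible and has $\hat c_0-b^Ty\le\nu\mu$. By Hoffman's error bound [14], some optimum solution $y^*$ satisfies $|y^*-y|=O(\nu\mu)$. For this choice,

$$c^Tx-\hat c_0-\mu\sum_{i\in\hat J}w_i=\sum_{i\in\hat J}(y_i^*-y_i)s_i(x)=O\big((\nu\mu)^2\big).$$

At $\hat x(c_0)$ the gradient of Iri's function vanishes [5, Lemma 2.1]. This is (2.1) with all $w_i=1$ and $\mu=(c^T\hat x(c_0)-c_0)/(m+1)$, and (2.3) gives $\mu\le\hat c_0-c_0$. Therefore

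$$c^T\hat x(c_0)-\hat c_0=l\mu+O(\mu^2),\qquad \hat c_0-c_0=(m+1-l)\mu+O(\mu^2),$$

and (7.1) follows. □
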